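\documentclass[aps,onecolumn,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Circular cumulant truncations are optimal reductions\\ for weakly noisy populations with Lorentzian heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Circular cumulants extend the Ott--Antonsen theory to noisy populations, on the premise that they decay geometrically and that the high ones can be dropped. We prove this premise for infinite populations of sinusoidally forced phase oscillators and of quadratic integrate-and-fire neurons. We assume Lorentzian heterogeneity of fixed nonzero width, weak Gaussian noise of intensity $D$, a bounded continuous common input, and a wrapped Cauchy initial state.
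First, $|\kappa_n|\le(CD)^{n-1}$ for all orders and all times. Any other initial state that is independent of the heterogeneity acquires this hierarchy in time $O(\ln D^{-1})$.
Second, for every $N\le c/D$, the $N$-cumulant truncation has error at most $(CND)^N$ for all time, and its variables are the leading cumulants of a positive density.
Third, the neuronal firing rate, whose cumulant series diverges, is recovered with the same accuracy.
Fourth, every input-driven system of ordinary differential equations with at most $2N+1$ real variables has worst-case error at least $(cND)^N$.
Thus, throughout the range $N\le c/D$, cumulant truncations are the best possible reductions of their dimension, up to the constant in the base.

\medskip\noindent
Subject Areas: Statistical Physics, Nonlinear Dynamics
\end{abstract}

\maketitle

\section{Introduction}
Macroscopic equations in statistical physics are usually obtained by cutting off an infinite chain of equations for moments or cumulants. The cut is typically justified by counting powers of a small parameter. For example, the system-size expansion gives the order of accuracy of closures in chemical kinetics~\cite{Grima}. For diffusions with noise amplitude $\epsilon$, the expansion of the $n$th cumulant starts at $\epsilon^{2n-2}$; Kurisaki~\cite{Kurisaki} recently proved this also for conditional cumulants. Such results concern a fixed order and a finite time interval. They do not say how many cumulants one can profitably keep, or whether other variables would do better.

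For phase variables, the basic closure is the Ott--Antonsen (OA) ansatz~\cite{OA}, with its counterpart for quadratic integrate-and-fire neurons~\cite{MPR}. It rests on the M\"obius structure of the flow~\cite{MMS}. Exact reductions survive under Cauchy noise~\cite{TP,CP}, but Gaussian noise breaks the ansatz. For that case, Tyulkina, Goldobin, Klimenko, and Pikovsky~\cite{TGKP} introduced circular cumulants $\kappa_n$. They observed that the scaling $\kappa_n\sim D^{n-1}$ is consistent with the equations, and found numerically that the two-cumulant model has error of order $D^2$. The method and its pseudocumulant version~\cite{GVT} have since been applied to oscillators and neural networks~\cite{GTKP,RP,diVolo}.

Goldobin and Dolmatova~\cite{GD} exposed a difficulty at the root of the method. Apart from the OA case, no phase distribution has finitely many nonzero circular cumulants, and the firing rate computed from such a finite set diverges. They proposed to treat truncations as expansions based on a geometric hierarchy $\kappa_n\propto\varepsilon^{n-1}$, which they exhibited in model distributions and experimental data. Truncations with more than two cumulants can also be numerically unstable~\cite{TGP}. This leaves three questions. (i)~Does the noisy dynamics create and preserve the hierarchy at all orders? (ii)~How accurate is the $N$-cumulant model, and does it describe a probability distribution? (iii)~Can another model with equally many variables do better?

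In this paper we answer these questions for weak noise and Lorentzian heterogeneity of nonzero width. The main result is that the least worst-case error attainable with $2N$ real variables lies between $(cND)^N$ and $(CND)^N$, for all $N\le c/D$, and that the cumulant truncation attains the upper bound. We know of no earlier estimate for these closures that is uniform in the order, and of no earlier lower bound. Two standard ideas are borrowed: bounding cumulants through a zero-free region of the generating function (see~\cite{MS}), and bounding nonlinear approximation from below by the Borsuk--Ulam theorem~\cite{DHM} (see~\cite{RW} for nonlinear widths in model reduction). The main text states the results and explains the principal steps. Complete proofs are in the Appendices.

\section{Circular cumulant chains for noisy populations}
\subsection{Oscillators and neurons}
We consider infinite populations of oscillators or neurons,
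\begin{align}
\dot\varphi&=\omega(t)+\eta+\im\big(2h(t)e^{-i\varphi}\big)+\sqrt{2D}\,\xi(t),\label{osc}\\
\dot V&=V^2+I(t)+\eta+\sqrt{2D}\,\xi(t),\qquad V=\tan(\varphi/2).\label{qif}
\end{align}
Each element has its own normalized white Gaussian noise $\xi$ and its own constant $\eta$, drawn from the centered Cauchy law of half-width $\gamma>0$. The \emph{input}, $(\omega,h)$ or $I$, is continuous on $[0,\infty)$, with $|\omega|,|h|,|I|\le B$ for a fixed $B>0$. The variables $\varphi(0)$, $\eta$, and $\xi$ are independent.

Let $w(\varphi,t)$ be the phase density and $Z_m=\langle e^{im\varphi}\rangle$. The circular cumulants are defined by
\[
F(k)=\langle\exp(ke^{i\varphi})\rangle=e^{S(k)},\qquad
U(k)=S'(k)=\sum_{n\ge1}\kappa_nk^{n-1},\qquad S(0)=0 .
\]
Unless stated otherwise, the initial state is wrapped Cauchy: $Z_m(0)=\zeta^m$ with $|\zeta|\le\rho_0<1$. Equivalently, $U=\zeta$ at $t=0$.

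Throughout, $C$ and $c$ denote large and small positive constants that depend only on $\gamma$, $B$, and $\rho_0$. They may change from line to line. They never depend on $D$, $N$, $t$, or the input.

\subsection{Diffusion in the disc}
For a fixed noise path, $z=e^{i\varphi}$ obeys a Riccati equation. Its solution is holomorphic and bounded by $1$ for $|z(0)|<1$ and $\im\eta>0$, and continuous up to the boundary. By the Poisson formula, averaging $z^m$ over $\eta$ amounts to setting $\eta=i\gamma$, as in~\cite{OA,TGKP}. Likewise, averaging over a wrapped Cauchy initial phase amounts to setting $z(0)=\zeta$. Hence $Z_m(t)=\langle z_t^m\rangle$, where $z_t$ solves the Stratonovich equation
\begin{equation}
\dot z=v(t,z)+\sqrt{2D}\,b(z)\,\xi(t),\qquad z_0=\zeta,\label{sde}
\end{equation}
with
\begin{align*}
v&=h+(i\omega-\gamma)z-h^*z^2, & b&=iz &&\text{for (\ref{osc})},\\
v&=-\tfrac i2(1-z)^2+(I+i\gamma)b, & b&=\tfrac i2(1+z)^2 &&\text{for (\ref{qif})}.
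\end{align*}
The flow $z_{s,t}(\cdot)$ consists of M\"obius maps of the unit disc into itself, and $w$ is the average of the Poisson kernel with pole $z_t$. On holomorphic functions the generator is $L=v\partial_z+D(b\partial_z)^2$. We write $z^\circ(t)$ for the solution with $D=0$, which is the OA trajectory.

\subsection{The $N$-cumulant truncation}
Let $\cN=\partial_k k$, so that $\cN k^j=(j+1)k^j$, and let $X$ be the operator $U+\partial_k$. From $\dot F=\langle Le^{kz}\rangle$ one obtains
\begin{equation}
\dot U=\cN\big[(v+Dbb')(X)\,1+Dk\;b^2(X)\,1\big].\label{chain}
\end{equation}
The $n$th equation involves only $\kappa_1,\dots,\kappa_{n+2}$. For oscillators this is the chain of~\cite{TGKP},
\[
\dot\kappa_n=n(i\omega-\gamma)\kappa_n+h\delta_{1n}
-nh^*\Big(n\kappa_{n+1}+\sum_{j=1}^{n}\kappa_j\kappa_{n+1-j}\Big)
-nD\Big(n\kappa_n+\sum_{j=1}^{n-1}\kappa_j\kappa_{n-j}\Big).
\]
The \emph{$N$-truncation} keeps the first $N$ equations and sets $\kappa_n=0$ for $n>N$. A tilde marks its solution and the associated quantities: $\tk_n$, $\tilde U$, $\tilde S$.

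For neurons one can also write (\ref{sde}) in the coordinate $V=i(1-z)/(1+z)$ of the upper half-plane. There $v=V^2+I+i\gamma$ and $b=1$, and the initial value is $U=i(1-\zeta)/(1+\zeta)$. Then (\ref{chain}) is the \emph{pseudocumulant} chain of~\cite{GVT}, whose variables are $-i^n\kappa_n$.

\section{Circular cumulant hierarchy}
\begin{theorem}\label{T1}
For both populations, $D\le c$, and all $t\ge0$, the function $F$ has no zeros in $|k|\le c/D$, and
\[
|\kappa_n(t)|\le(CD)^{n-1}\qquad\text{for all }n\ge1 .
\]
For an arbitrary initial phase distribution, the same holds for all $t\ge C\ln(1/D)$.
\end{theorem}

The obstacle is the term $n^2\kappa_{n+1}$. On a geometric sequence of ratio $CD$, it is small compared with the damping term, of size $n\kappa_n$, only for $n\ll1/D$. Power counting therefore does not control the infinite chain.

We use instead the truncation of order $N\sim c/D$. Although $e^{\tilde S}$ is not the generating function of a phase distribution, it has no zeros. The backward Kolmogorov equation shows that it is exponentially close to $F$ on a disc of radius proportional to $1/D$. So $F$ has no zeros there either, and this bounds all cumulants at once (Appendix~\ref{aC}).

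\section{Finite-$N$ approximations}
\subsection{Accuracy and admissibility}
\begin{theorem}\label{T2}
For both populations and $1\le N\le c/D$, the solution of the $N$-truncation exists for all $t\ge0$ and satisfies
\[
\sum_{n=1}^N N^{n-1}|\kappa_n(t)-\tk_n(t)|\le(CND)^N .
\]
At each time there is a strictly positive probability density $\tilde w$ whose first $N+2$ circular cumulants are $\tk_1,\dots,\tk_N,0,0$, and $\max_\varphi|\tilde w-w|\le(CND)^N$.
\end{theorem}

Taking $N$ to be a small multiple of $1/D$ gives the error $e^{-c/D}$. The second statement complements the prohibition in~\cite{GD}. The whole tail of cumulants cannot vanish, but all the values that enter the truncated equations, including the two zeros, belong to a true density.

\subsection{Firing rate}
The firing rate $r$ and the mean voltage of population (\ref{qif}) are given by~\cite{MPR}
\[
W=\pi r-i\langle V\rangle=1-2Z_1+2Z_2-\dots=\langle g(z_t)\rangle,\qquad g(z)=\frac{1-z}{1+z}.
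\]
The series converges absolutely by Lemma~\ref{L1} below. Following~\cite{GD}, expand
\[
\exp\Big(\sum_{n\ge2}\varepsilon^{n-1}\frac{\kappa_n}{n}\,\partial_{\kappa_1}^n\Big)g(\kappa_1)
\]
in $\varepsilon$, keep the powers below $\varepsilon^N$, and set $\varepsilon=1$. Call the result $W_N(\kappa_1,\dots,\kappa_N)$. For instance, $W_2=g(\kappa_1)+2\kappa_2/(1+\kappa_1)^3$.

\begin{theorem}\label{T3}
For neurons, $1\le N\le c/D$, and all $t\ge0$,
\[
|W-W_N(\tk_1,\dots,\tk_N)|\le(CND)^N .
\]
The $N$-truncation of the pseudocumulant chain also has a global solution, and its first component satisfies $|iW-\tk_1|\le(CND)^N$.
\end{theorem}

Theorems~\ref{T2} and~\ref{T3} are proved in Appendix~\ref{aD}.

\section{Comparison to arbitrary low-dimensional models}
A \emph{model of dimension $d$} is a system
\[
\dot y=\Phi(t,y,\mathrm{input}(t)),\qquad y(0)=y_0\in\mathbb R^d,\qquad
\mathrm{output}=\Psi(t,y,\mathrm{input}(t)).
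\]
Here $\Phi$ is continuous and locally Lipschitz in $y$, and $\Psi$ is arbitrary. The data $\Phi$, $\Psi$, $y_0$ may depend on $D$, $\gamma$, $B$, $\zeta$ in any way, and no bound on the Lipschitz constants is imposed. The \emph{error} of the model is the supremum, over all inputs and all $t\ge0$, of the distance from its output to $Z_1$ for oscillators, or to $W$ for neurons. It is infinite if a solution blows up. Let $\mathcal E_d$ be the infimum of the error over all models of dimension $d$.

\begin{theorem}\label{T4}
For both populations and $1\le N\le c/D$,
\[
(cND)^N\le\mathcal E_{2N+1}\le\mathcal E_{2N}\le(CND)^N .
\]
\end{theorem}

The upper bound is supplied by Theorems~\ref{T2} and~\ref{T3}. For fixed $N$, the theorem says that error $O(D^N)$ requires exactly $2N$ real variables. It also says that the factor $N^N$ cannot be removed by resummation, by another closure, or by a change of variables.

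For the lower bound we show that inputs of size $c^N$ move the rescaled cumulants $\kappa_n/D^{n-1}$, $n\le N+1$, in all $2N+2$ real directions. The uniformity in $N$ comes from an exact recursion, Eq.~(\ref{rec}), for the chain linearized at its noisy steady state. A model with $2N+1$ variables must confuse two opposite inputs of this family. The population later distinguishes them by at least $(cND)^N$ (Appendix~\ref{aE}).

\section{Conclusion}
For weak Gaussian noise and Lorentzian heterogeneity, the geometric hierarchy of circular cumulants follows from the dynamics. For $N\le c/D$, the $N$-truncation is globally defined and physically realizable, and its error $(CND)^N$ is optimal up to the value of $C$.

The input is arbitrary, so Theorem~\ref{T1} applies to any network of such populations whose mean fields stay bounded, including chaotic regimes. Theorem~\ref{T2} gives a backward error bound for networks. Suppose that $h=H(Z_1)$, with $H$ Lipschitz and $|H|\le B$. Solve the truncation with $h=H(\tk_1)$, and drive the population with this same $h$. The population then obeys its self-consistent equations with the additional field $H(\tk_1)-H(Z_1)$, which is $O((CND)^N)$ for all time. We do not claim that the two unperturbed self-consistent trajectories stay close forever.

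The constants are not uniform as $\gamma\to0$. Identical elements, and truncations of order $N\gg1/D$, are not covered.

\appendix
\section{Contraction of the diffusion}\label{aA}
\begin{lemma}\label{L1}
Fix $\rho<1$. For $0\le D\le c$, $|\zeta|\le\rho$, and $t\ge s$,
\[
\big\langle(1-|z_{s,t}(\zeta)|)^{-2}\big\rangle\le C,\qquad
\big\langle|z_{s,t}'(\zeta)|\big\rangle\le Ce^{-c(t-s)},
\]
where $C$ may also depend on $\rho$.
\end{lemma}

\begin{proof}
For oscillators, $q=1-|z|^2$ obeys the noise-free relation
\begin{equation}
\dot q=2\gamma|z|^2-2\re(h^*z)\,q\ge2\gamma-2(\gamma+B)q .\label{qq}
\end{equation}
Thus $q\ge c$. Also, $\frac{d}{dt}\ln(|z'|/q)=-\gamma-2\gamma|z|^2/q\le-\gamma$. Both bounds follow.

For neurons put $V=x+iy$ and $H=(1+|V|^2)/y$, so that $1-|z|^2=4/(H+2)$. The generator of $(x,y)$ is
$\cG=(x^2-y^2+I)\partial_x+(2xy+\gamma)\partial_y+D\partial_x^2$, and
\[
\cG H=\gamma+\frac{2(I-1)x+2D}{y}-\gamma\frac{1+x^2}{y^2}.
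\]
The function $\cG(V+i)^{-1}$ is bounded and tends to $-1$ as $|V|\to\infty$. Let $G=H+\beta\re(V+i)^{-1}$, so that $G_x^2\le8x^2/y^2+2\beta^2$. For $D\le\min(1,\gamma/32,\beta^{-2})$,
\[
e^{-G}\cG e^G=\cG G+DG_x^2\le C_1-\frac\gamma2\,\frac{1+x^2}{y^2}+\beta\re\cG(V+i)^{-1},
\]
with $C_1$ independent of $\beta$. Take $\beta=2(C_1+1)$. The right side is then at most $-1$ when $|V|$ is large or $y$ is small, that is, outside a compact set. Hence $\cG e^G\le-e^G+C_2$. It\^o's formula and Fatou's lemma give $\langle e^G\rangle\le C$, and the first bound follows.

Next, $\frac d{dt}\ln(|V'|/y)=-\gamma/y$. By the invariance of the hyperbolic metric, $|z'_{s,t}|\le C\exp(-\gamma\int_s^t d\tau/y)$. Since $y\le H\le G+\beta$, there is $C_3$ with $\frac12e^G+C_3\gamma/y\ge C_2+1$. Then
\[
(\cG-\gamma/y)(e^G+C_3)\le-\tfrac12e^G-1\le-c\,(e^G+C_3).
\]
So $\exp[c(t-s)-\gamma\int_s^t d\tau/y]\,(e^G+C_3)$ is a supermartingale. This gives the second bound.
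\end{proof}

\section{Estimates for the truncated chain}\label{aB}
This Appendix applies to the circular and the pseudocumulant chains alike. In the second case $z^\circ$, $v$, $b$, and Taylor expansions refer to the coordinate $V$.

Lemma~\ref{L1} with $D=0$ shows that $z^\circ$ stays in a fixed compact subset of the disc or half-plane. It also shows that the bounded function $\mu(t)=v'(t,z^\circ(t))$ satisfies $\exp\int_t^s\re\mu\le Ce^{-c(s-t)}$ for $s\ge t$. Therefore a suitable constant multiple $\theta(t)$ of $\int_t^\infty\exp(\int_t^s\re\mu)\,ds$ obeys
\[
1\le\theta\le C,\qquad \dot\theta/\theta+\re\mu\le-c .
\]
For a polynomial $x=\sum x_jk^j$ put $|x|_R=\sum|x_j|R^j$ and $\|x\|=\theta|x|_{\theta R}$. Let $\Pi$ delete the powers $k^j$ with $j\ge N$. If $\dot x=\cN(\mu x+\Pi y)$, a termwise estimate gives, for the upper right derivative,
\begin{equation}
\tfrac{d}{dt}\|x\|\le-c\|\cN x\|+\|\cN y\| .\label{diss}
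\end{equation}

With $Y=U-z^\circ$, the chain reads
\[
\dot Y=\cN[\mu Y+\cR(Y)],\qquad \cR(Y)=\tfrac12v''\,(Y^2+Y')+D\mathcal P_0+Dk\mathcal P_1 .
\]
Here $\mathcal P_0$ and $\mathcal P_1$ are polynomials of degree at most four in $Y,Y',Y'',Y'''$, with bounded coefficients. The norm $|\cdot|=|\cdot|_R$ is submultiplicative, and
\[
|\cN(xy)|\le|\cN x||y|+|x||\cN y|,\qquad |\cN(kx)|\le2R|\cN x|,\qquad |x|\le|\cN x|\le|x|_{2R}.
\]
On polynomials of degree at most $N+1$, the derivative has norm at most $2N/R$, both for $|\cdot|$ and for $|\cN\cdot|$. For such polynomials and $R\ge N$ it follows that
\begin{align}
|\cN\cR(Y)|&\le C\big(|Y|+N/R+DR\big)|\cN Y|+CDR,\label{n1}\\
|\cN(\cR(Y)-\cR(\hat Y))|&\le C\big(|\cN Y|+|\cN\hat Y|+N/R+DR\big)|\cN(Y-\hat Y)|,\label{n2}
\end{align}
provided that $|Y|\le1$ in (\ref{n1}) and $|\cN Y|,|\cN\hat Y|\le1$ in (\ref{n2}).

\begin{lemma}\label{L2}
There is $K_0$ such that the following holds for $K\ge K_0$ and $KN\le R\le1/(KD)$, with $C$ and $c$ independent of $K$.

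(a) The truncated solution is global, and $|\tilde U-z^\circ|_R\le CDR$.

(b) The Jacobian $A(t)$ of the truncation along this solution satisfies $|(A-\mu\cN)x|_R\le(C/K)|\cN x|_R$. Solutions of $\dot x=A(t)x$ satisfy $|x(t)|_R\le Ce^{-ct}|x(0)|_{CR}$.
\end{lemma}

\begin{proof}
Initially $Y=\tilde U-z^\circ=0$. Let $K$ be large. While $\|Y\|$ is below a small constant, (\ref{diss}) and (\ref{n1}) give $\frac d{dt}\|Y\|\le-c\|Y\|+CDR$. Thus $\|Y\|\le CDR\le C/K$, and the small constant is never reached. This proves (a).

Now enlarge $K_0$, so that (a) is available at the radius $2\theta R$. Then $|\cN Y|_{\theta R}\le C/K$. Letting $\hat Y\to Y$ in (\ref{n2}) gives the bound on $A-\mu\cN$ at both radii $R$ and $\theta R$. The decay follows from (\ref{diss}).
\end{proof}

Taking $R=K_0N$ and $R=1/(K_0D)$ in (a), we find for $ND\le c$ that
\begin{equation}
|\tk_1-z^\circ|\le CND,\qquad|\tk_n|\le(CD)^{n-1}\quad(n\ge2).\label{apr}
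\end{equation}

\begin{lemma}\label{L3}
Suppose that $\kappa_1,\dots,\kappa_{N+2}$ satisfy the first $N$ equations of (\ref{chain}), have the same initial values as $\tk_n$, and obey bounds of the form (\ref{apr}). Then for $ND\le c$ and all $t\ge0$,
\[
\sum_{n\le N}N^{n-1}|\kappa_n-\tk_n|\le(CND)^N .
\]
\end{lemma}

\begin{proof}
Take $R=KN$ with $K$ a large constant. Put $x=\sum_{n\le N}(\kappa_n-\tk_n)k^{n-1}$. When $ND$ is small, the prefactor in (\ref{n2}) is small, and (\ref{diss}) gives
\[
\tfrac d{dt}\|x\|\le-c\|x\|+\|\cN(\kappa_{N+1}k^N+\kappa_{N+2}k^{N+1})\|\le-c\|x\|+(CND)^N .
\]
Since $x(0)=0$, the claim follows.
\end{proof}

Define the central moments $\nu_m$ of a sequence $\kappa$ by $\sum\nu_mk^m/m!=\exp\sum_{n\ge2}\kappa_nk^n/n$. Suppose that $|\kappa_n|\le\epsilon^{n-1}$ for $n\ge2$ and that $m\epsilon\le1/4$. On $|k|=\sqrt{m/\epsilon}$ the exponent has modulus at most $m$, so Cauchy's estimate yields
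\begin{equation}
|\nu_m|\le(e^2m\epsilon)^{m/2}.\label{mom}
\end{equation}

\begin{lemma}\label{L4}
Let $2\le N\le c/D$, and let $f$ be holomorphic near the closed unit disc. Put $\Lambda_tf=\sum_{m\le N}\tilde\nu_mf^{(m)}(\tk_1)/m!$, evaluated at time $t$. Then
\[
|\langle f(z_t)\rangle-\Lambda_tf|\le(CND)^{(N-1)/2}\max_{|z|\le1}|df/dz| .
\]
\end{lemma}

\begin{proof}
Normalize the maximum to $1$. The function $f_s=\langle f(z_{s,t}(\cdot))\rangle$ is holomorphic and obeys the backward equation $\partial_sf_s=-Lf_s$. By Lemma~\ref{L1} and Cauchy's estimate, its Taylor coefficients at $\tk_1(s)$ satisfy
\[
|f_{s,m}|\le C^me^{-c(t-s)}\qquad(m\ge1).
\]

Let $\ell_s$ be the linear functional on polynomials whose moment generating function is $e^{\tilde S}$. The function $e^{\tilde S}$ satisfies the equation for $F$ modulo $k^{N+1}$. Hence $\dot\ell_s(p)=\ell_s(Lp)$ whenever $\deg p\le N$. Let $T_s$ denote the Taylor polynomial of degree $N$ at $\tk_1(s)$. Then $\Lambda_s=\ell_sT_s$, and
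\[
\frac d{ds}\Lambda_sf_s=\ell_s\big((LT_s-T_sL)f_s\big)+(N+1)\,\dot{\tk}_1\,f_{s,N+1}\,\tilde\nu_N .
\]
Acting on $(z-\tk_1)^m$, the operator $L$ changes the exponent by at most two, with coefficients $O(m^2)$. Also, $\dot{\tk}_1$ is bounded by (\ref{apr}). The right side is thus a bounded number of terms $O(N^2)f_{s,m}\tilde\nu_j$ with $N-1\le m,j\le N+2$. By (\ref{apr}) and (\ref{mom}), its modulus is at most $(CND)^{(N-1)/2}e^{-c(t-s)}$. Integrate over $0\le s\le t$, using $\Lambda_0f_0=f_0(\zeta)=\langle f(z_t)\rangle$.
\end{proof}

\section{Derivation of the hierarchy}\label{aC}
\begin{proof}[Proof of Theorem~\ref{T1}]
Take $N=\lfloor c_1/D\rfloor$ and $E(k)=\tilde S(k)-k\tk_1$. Choose $c_1$ so small that the factor in Lemma~\ref{L4} is at most $e^{-N}$ and that, by (\ref{apr}), $|E(k)|\le|k|$ for $|k|\le N$.

Let $|k|\le N/10$ and $f(z)=e^{k(z-\tk_1(t))}$. Then $|f'|\le Ne^{N/5}$ in the disc. Moreover, $\Lambda_tf$ is the Taylor polynomial of $e^{E(k)}$ of degree $N$. Cauchy's estimate on $|k|=N$ bounds the omitted tail by $e^N\sum_{m>N}10^{-m}\le e^{-N}$. Since $|e^{-E}|\le e^{N/10}$, we obtain
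\begin{equation}
|Fe^{-\tilde S}-1|\le e^{-9N/10}\big(1+Ne^{N/5}\big)\le\tfrac1{10},\qquad|k|\le N/10,\label{rel}
\end{equation}
for small $D$.

So $F$ has no zeros in a disc of radius $R\ge c/D$. There $S=\ln F$ is holomorphic, $S(0)=0$, and $\re S\le|k|\le R$. Carath\'eodory's inequality bounds the $n$th Taylor coefficient of such a function by $2R^{1-n}$. Hence $|\kappa_n|\le2nR^{1-n}\le(4/R)^{n-1}$ for $n\ge2$.

Now let the initial distribution be arbitrary, so that $z_0=e^{i\varphi(0)}$ in (\ref{sde}). We claim that there is $\rho<1$ such that $|z_1|\le\rho$ except on an event of probability at most $e^{-c/D}$. For oscillators this follows from (\ref{qq}).

For neurons put $p(t)=\int_0^t(I+\sqrt{2D}\xi)\,d\tau$ and $\hat V=V-p$, so that $d\hat V/dt=(\hat V+p)^2+i\gamma$. Finite real points move strictly upward, and $\infty$ is left at once. So for every continuous $p$, the time-one map sends the closed disc into the open disc. This map depends continuously on $p\in C[0,1]$, and the paths $\int_0^t I\,d\tau$ form a precompact set. Hence one $\rho$ serves for all paths within a fixed distance of that set. The Gaussian tail bound for the Brownian maximum proves the claim.

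Condition on $z_1=\zeta$ with $|\zeta|\le\rho$, and restart at time $1$. The corresponding functions $F_\zeta$ and $\tilde S_\zeta$ obey (\ref{rel}). The derivative $\partial_\zeta\tilde U$ solves the linearized truncation with initial value $1$. So Lemma~\ref{L2}(b) gives $|\tilde S_\zeta-\tilde S_0|\le C|k|e^{-ct}$ for $|k|\le N$. This is at most $1/10$ when $t\ge C\ln(1/D)$. The exceptional event contributes at most $e^{-c/D}(1+e^{3|k|})$ to $|Fe^{-\tilde S_0}-1|$. Averaging over $z_1$ gives $|Fe^{-\tilde S_0}-1|\le1/2$ for $|k|\le c/D$, with a smaller $c$. Carath\'eodory's inequality applies as before.
\end{proof}

\section{Derivation of the error bounds}\label{aD}
\begin{proof}[Proof of Theorem~\ref{T2}]
Lemma~\ref{L4} with $N=3$ and $f=z$, together with (\ref{apr}), gives $|\kappa_1-z^\circ|\le CD$. With Theorem~\ref{T1}, the true cumulants therefore satisfy the hypotheses of Lemma~\ref{L3}. This proves the error bound.

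It follows that $|S-\tilde S|\le(CND)^N$ on $|k|=N$, where $|F|\le e^N$. Let $\tilde Z_m$ be the $m$th derivative of $e^{\tilde S}$ at $0$. For $m\le N+2$ we have $m!\,N^{-m}\le6$, so Cauchy's estimate gives $|\tilde Z_m-Z_m|\le(CND)^N$. Put
\[
\tilde w=w+\frac1\pi\re\sum_{m=1}^{N+2}(\tilde Z_m-Z_m)e^{-im\varphi}.
\]
This function has integral $1$, has the required cumulants, and is within $(CND)^N$ of $w$. By Lemma~\ref{L1} and Jensen's inequality, $w\ge\langle1-|z_t|\rangle/(4\pi)\ge c$. Hence $\tilde w>0$ for small $ND$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $\hat\kappa$ be the solution of the truncation of order $M=6N+1$, in either coordinate, and let $\Lambda$ be its functional from Lemma~\ref{L4}. Put $\delta=(ND)^N$ and $g_\delta(z)=g((1-\delta)z)$. Then $|g-g_\delta|\le2\delta(1-|z|)^{-2}$ and $|g_\delta'|\le2\delta^{-2}$. Lemma~\ref{L1}, Lemma~\ref{L4}, and (\ref{mom}) with Cauchy's estimate give, respectively,
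\[
|\langle(g-g_\delta)(z_t)\rangle|\le C\delta,\qquad
|\langle g_\delta(z_t)\rangle-\Lambda g_\delta|\le(CND)^{3N}\delta^{-2},\qquad
|\Lambda(g-g_\delta)|\le C\delta .
\]
Hence $|W-\Lambda g|\le(CND)^N$. In the coordinate $V$ we have $g=-iV$ and $\Lambda g=-i\hat\kappa_1$. Lemma~\ref{L3}, applied to $\hat\kappa$, then proves the pseudocumulant statement.

In the coordinate $z$, write $\Lambda g=\mathcal W(\hat\kappa)$, where
\[
\mathcal W(\kappa)=\sum_{m\le M}\nu_m\,g^{(m)}(\kappa_1)/m!\,.
\]
Let $\rho<1$ bound $|z^\circ|$. Let $\Omega_a$ be the polydisc $|\kappa_1|\le(1+\rho)/2$, $|\kappa_n|\le(a/N)^{n-1}$ for $n\ge2$. By (\ref{mom}), $|\mathcal W|\le C$ on $\Omega_a$ for a small constant $a$.

Substitute $\kappa_n\to\varepsilon^{n-1}\kappa_n$. Then $\nu_m$ contains only powers $\varepsilon^j$ with $j\ge m/2$. So the terms of $\mathcal W$ of degree below $N$ in $\varepsilon$ sum to $W_N$ at $\varepsilon=1$. The rescaled point $\hat\kappa$ stays in $\Omega_a$ for $|\varepsilon|\le a/(CND)$. Cauchy's estimate in $\varepsilon$ therefore gives
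\[
|\mathcal W(\hat\kappa)-W_N(\hat\kappa)|\le(CND)^N .
\]
The same estimate on $|\varepsilon|=2$ gives $|W_N|\le C$ on $\Omega_{a/2}$. Hence $|\partial W_N/\partial\kappa_n|\le C(CN)^{n-1}$ on the segment joining $\hat\kappa$ to $\tk$. Lemma~\ref{L3} now yields $|W_N(\hat\kappa)-W_N(\tk)|\le(CND)^N$.
\end{proof}

\section{Derivation of the lower bound}\label{aE}
Here we use the truncation of order $M=3N+3$, with $MD$ small. We take the circular chain for oscillators and the pseudocumulant chain for neurons. By Theorems~\ref{T2} and~\ref{T3}, its first component is within $(CMD)^M$ of $Z_1$ or $iW$, respectively. Dropping tildes, both truncations read
\begin{equation}
\dot U=\Pi\cN\big[P+aU+Q(U^2+U')\big],\label{ric}
\end{equation}
where $\Pi$ now deletes the powers $k^j$ with $j\ge M$, and
\begin{align*}
P&=h,& a&=i\omega-\gamma-D,& Q&=-h^*-Dk&&\text{for oscillators},\\
P&=I+i\gamma+Dk,& a&=0,& Q&=1&&\text{for neurons}.
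\end{align*}

\subsection{The steady state}
Fix the constant input $\omega=h=B/2$, or $I=0$. By Lemma~\ref{L1} with $D=0$, the derivative $\dot z^\circ$ decays exponentially. So $z^\circ$ tends to a zero of $v$, and $\mu(t)$ tends to a limit $\mu$ with $\re\mu<0$. The number $\mu^2$ is the discriminant of $v$, namely $(i\omega-\gamma)^2+4|h|^2$ or $-4i\gamma$. Thus $\mu$ is not real.

Similarly, $\dot U$ solves the linearized truncation. By Lemma~\ref{L2}(b), $U$ tends to a steady state $U_\infty$. Let $A$ be the Jacobian there.

Let $\Sigma$ be a closed circular sector with vertex $0$ and radius $2|\mu|$, bisected by the ray through $\mu$. Take it so narrow that it meets the real axis only at $0$. Let $\Gamma$ be the boundary of $M\Sigma$. There is $c_0>0$ such that $|\lambda-j\mu|\ge c_0j$ for $1\le j\le M$ whenever $\lambda$ is not interior to $M\Sigma$.

Fix $K$ so large that the factor $C/K$ in Lemma~\ref{L2}(b) is at most $\frac12\min(c_0,|\re\mu|)$. From now on constants may depend on $K$. Put
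\[
R_1=KM,\qquad R_2=1/(KD)\ge R_1 .
\]
In each of the norms $|\cdot|_{R_1}$ and $|\cdot|_{R_2}$, the operator norms satisfy
\begin{equation}
|A|\le CM,\qquad|e^{sA}|\le e^{-cs},\qquad|(A-\mu\cN)(\lambda-\mu\cN)^{-1}|\le\tfrac12 .\label{AA}
\end{equation}
The second bound is (\ref{diss}) with $\theta=1$. The third holds for $\lambda$ not interior to $M\Sigma$. For such $\lambda$ it gives
\begin{equation}
|\det(\lambda-A)|\ge2^{-M}c_0^MM!\ge(cM)^M .\label{det}
\end{equation}

\begin{lemma}\label{L5}
To each polynomial $q$ one can assign, linearly in $q$, a continuous and exponentially decaying function $u$ on $[0,\infty)$ such that $u(0)=0$ and
\[
\int_0^\infty e^{sA}u\,ds=q(A),\qquad\int_0^\infty e^{sA}u^*\,ds=0,\qquad
\sup|u|+\int_0^\infty|u|\,ds\le C^M\max_\Gamma|q| .
\]
\end{lemma}

\begin{proof}
Let $\bar A$ be the entrywise conjugate of $A$, and let $\chi(\lambda)=\det(\lambda-A)\det(\lambda-\bar A)$. By (\ref{det}), the spectrum of $A$ is inside $\Gamma$, that of $\bar A$ is outside, and $|\chi|\ge(cM)^{2M}$ on $\Gamma$. Also, $|\chi|\le(CM)^{2M}$ for $|\lambda|\le(2|\mu|+3)M$. Consider
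\[
p(\lambda)=\frac1{2\pi i}\oint_\Gamma q(\tau)\Big(1-\frac\tau M\Big)^{2M+1}
\frac{\chi(\tau)-\chi(\lambda)}{(\tau-\lambda)\chi(\tau)}\,d\tau .
\]
This is a polynomial of degree below $2M$, and $|p|\le C^M\max_\Gamma|q|$ for $|\lambda|\le2M$. The same bound therefore holds for the coefficients in $p=\sum_{j<2M}p_j(1-\lambda/M)^j$. Since $\chi(A)=\chi(\bar A)=0$, Cauchy's formula gives
\[
p(A)=q(A)(1-A/M)^{2M+1},\qquad p(\bar A)=0 .
\]
The probability densities $\psi_l(s)=M^ls^{l-1}e^{-Ms}/(l-1)!$ are bounded by $M$. They satisfy $\int_0^\infty e^{sA}\psi_l\,ds=(1-A/M)^{-l}$, and likewise for $\bar A$. Hence $u=\sum_{j<2M}p_j\psi_{2M+1-j}$ has all the stated properties.
\end{proof}

\subsection{Steering and observing the cumulants}
\begin{lemma}\label{L6}
For $1\le j\le N+1$ there is a polynomial $q_j$ such that $\max_\Gamma|q_j|\le C^M$ and
\[
q_j(A)\,1=(Dk)^{j-1}+O(k^{N+1}).
\]
\end{lemma}

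\begin{proof}
Put $\sigma=a+2QU_\infty$. On primitives $f=\int_0^kx$, the Jacobian acts as $f\mapsto k(\sigma f'+Qf'')$, truncated at degree $M$. We denote this operator by $A$ as well.

Write $Q=Q_0+Q_1Dk$ and $\Delta=a^2-2aQ'-4PQ=\Delta_0+\Delta_1Dk$. These four coefficients are bounded. Moreover, $\Delta_1=2B$ for oscillators and $\Delta_1=-4$ for neurons. Stationarity in (\ref{ric}) gives the first identity below, and differentiating it gives the second:
\[
\sigma^2+2Q\sigma'=\Delta+2Q'\sigma+O(k^M),\qquad
\sigma\sigma'+Q\sigma''=\tfrac12\Delta'+O(k^{M-1}).
\]
Consequently, modulo $k^M$,
\[
A(\sigma f)=k\big[\tfrac12\Delta'f+\Delta f'+\sigma(2Q'f'+Qf'')\big].
\]
For $e_j=(Dk)^j$ and $o_j=\sigma e_j$ we obtain, again modulo $k^M$,
\begin{equation}
\begin{aligned}
Ae_j&=j\,o_j+Dj(j-1)(Q_1e_j+Q_0e_{j-1}),\\
Ao_j&=(j+\tfrac12)\Delta_1e_{j+1}+j\Delta_0e_j+Dj(j+1)Q_1o_j+Dj(j-1)Q_0o_{j-1}.
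\end{aligned}\label{rec}
\end{equation}

List $e_1,o_1,e_2,o_2,\dots$ as $\phi_1,\phi_2,\dots$. Since $MD\le1$, for $i\le M$ the recursion has the form
\[
A\phi_i=a_i\phi_{i+1}+\sum_{l=i-2}^ia_{il}\phi_l,\qquad|a_i|\ge ci,\quad|a_{il}|\le Ci,
\]
with no terms having $l<1$. Define $\pi_1=1$ and $a_i\pi_{i+1}(\lambda)=\lambda\pi_i-\sum_la_{il}\pi_l$. On $\Gamma$, for $i\le M$,
\[
|\pi_i|\le\prod_{l=1}^M\frac{CM}{l}\le C^M .
\]
The operator $A$ lowers the order of vanishing at $k=0$ by at most one. Induction gives $\pi_i(A)e_1=\phi_i+O(k^{M+1-i})$. Take $i=2j-1\le2N+1$, differentiate in $k$, and set $q_j=\pi_{2j-1}/j$.
\end{proof}

\begin{lemma}\label{L7}
Every polynomial $x$ of degree below $M$ satisfies
\[
|x|_{R_1}\le C^M\sup_{s\ge0}|(e^{sA}x)_0|,
\]
where the subscript $0$ denotes the constant term.
\end{lemma}

\begin{proof}
Use the coordinates $x_jR_1^j$, $0\le j<M$. Since $Ax=\Pi\cN(\sigma x+Qx')$, the matrix of $A$ satisfies $A_{jl}=0$ for $l>j+1$ and $A_{j,j+1}=Q_0(j+1)^2/R_1$, where $|Q_0|\ge c$. By (\ref{AA}), $|A_{jl}|\le CM$.

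Define polynomials by $\varpi_0=1$ and $A_{j,j+1}\varpi_{j+1}=\lambda\varpi_j-\sum_{l\le j}A_{jl}\varpi_l$. Then $x_jR_1^j=(\varpi_j(A)x)_0$. On $\Gamma$,
\[
\sum_{j<M}|\varpi_j|\le\prod_{l=1}^{M}\big(1+CM^2/l^2\big)\le C^M .
\]
Apply Lemma~\ref{L5} to each $\varpi_j$ and sum over $j$.
\end{proof}

\subsection{Two inputs that a model cannot distinguish}
\begin{proof}[Proof of Theorem~\ref{T4}]
Only the lower bound remains. For a unit vector $\alpha\in\mathbb C^{N+1}$, let $u_\alpha$ correspond to $q_\alpha=\sum_j\alpha_jq_j$ in Lemma~\ref{L5}. Put $\delta=C_4^{-M}$, where $C_4$ is large compared with the constants $C$ in the estimates below, which do not depend on it. For $t\le T$ use the input
\[
\omega=B/2,\quad h=B/2+\delta u_\alpha(T-t),\qquad\text{or}\qquad I=2\delta\re u_\alpha(T-t).
\]
For $t\ge T$ use the constant input. These inputs are continuous and bounded by $B$.

The deviation $x=U-U_\infty$ obeys
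\[
\dot x=Ax+\delta u_\alpha\,1+\delta u_\alpha^*\,\beta+\mathrm{rem}.
\]
Here $\beta=-\Pi\cN(U_\infty^2+U_\infty')$ for oscillators and $\beta=1$ for neurons. In the norm $|\cdot|_{R_2}$ we have $|\beta|\le CM$ and, while $|x|\le1$,
\[
|\mathrm{rem}|\le CM|x|\,(|x|+\delta|u_\alpha|).
\]

Choose $T_0$ such that the unperturbed solution has $|x(T_0)|_{R_2}\le\delta^2$. As $T\to\infty$, the perturbation tends to zero on $[0,T_0]$, uniformly in $\alpha$. So we can fix $T$ such that $|x(T_0)|_{R_2}\le2\delta^2$ and $\int_{T-T_0}^\infty|u_\alpha|\,ds\le\delta$ for all $\alpha$. Duhamel's formula, (\ref{AA}), and a continuity argument give the first estimate below. Inserting it into Duhamel's formula and using Lemma~\ref{L5} gives the second:
\begin{equation}
\sup_{t\ge T_0}|x(t)|_{R_2}\le C^M\delta,\qquad|x(T)-\delta q_\alpha(A)1|_{R_2}\le C^M\delta^2 .\label{duh}
\end{equation}

Take any model of dimension $2N+1$ with finite error. Its state $y(T)$ is a continuous function of $\alpha\in S^{2N+1}$ with values in $\mathbb R^{2N+1}$. By the Borsuk--Ulam theorem, it takes the same value at some pair $\pm\alpha$. The two inputs agree for $t\ge T$, so the two model outputs agree for all $t\ge T$.

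Let $x^\pm$ be the deviations for $\pm\alpha$, and put $J=x^+-x^-$. Choose $j$ with $|\alpha_j|\ge M^{-1/2}$. By (\ref{duh}) and Lemma~\ref{L6}, the coefficient of $k^{j-1}$ in $J(T)$ has modulus at least
\[
2\delta M^{-1/2}D^{j-1}-2C^M\delta^2(KD)^{j-1}\ge\delta M^{-1/2}D^{j-1}.
\]
Since $DR_1\le1$ and $j-1\le N$, it follows that
\begin{equation}
|J(T)|_{R_1}\ge\delta M^{-1/2}(KMD)^N .\label{sep}
\end{equation}

For $t\ge T$ we have $\dot J=AJ+\Pi\cN[Q(x^++x^-)J]$. By (\ref{duh}) and $R_1\le R_2$, the last term has $|\cdot|_{R_1}$-norm at most $C^M\delta|J|_{R_1}$. Hence (\ref{AA}) and Duhamel's formula give
\[
|J(T+s)-e^{sA}J(T)|_{R_1}\le C^M\delta\,|J(T)|_{R_1}\qquad(s\ge0).
\]
For $C_4$ large, Lemma~\ref{L7} then shows that $\sup_{t\ge T}|J_0(t)|\ge C^{-M}|J(T)|_{R_1}$. Now fix $C_4$. By (\ref{sep}) and $M\le6N$,
\[
\sup_{t\ge T}|J_0(t)|\ge(cND)^N .
\]

The function $J_0$ is the difference of the first components of the two $M$-truncated solutions. So the supremum over $t\ge T$ of the difference of the true outputs is at least
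\[
(cND)^N-2(CMD)^{3N+3}\ge\tfrac12(cND)^N
\]
when $ND$ is below a small constant. The model gives the same output for both inputs, so its error is at least $\frac14(cND)^N$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Grima} R. Grima, J. Chem. Phys. {\bf 136}, 154105 (2012).
\bibitem{Kurisaki} M. Kurisaki, \emph{Finite cumulant towers for small-system-noise expansions in nonlinear filtering}, arXiv:2610.21986.
\bibitem{OA} E. Ott and T. M. Antonsen, Chaos {\bf 18}, 037113 (2008).
\bibitem{MPR} E. Montbri\'o, D. Paz\'o, and A. Roxin, Phys. Rev. X {\bf 5}, 021028 (2015).
\bibitem{MMS} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Chaos {\bf 19}, 043104 (2009).
\bibitem{TP} R. T\"onjes and A. Pikovsky, Phys. Rev. E {\bf 102}, 052315 (2020).
\bibitem{CP} R. Cestnik and A. Pikovsky, Chaos {\bf 32}, 113126 (2022).
\bibitem{TGKP} I. V. Tyulkina, D. S. Goldobin, L. S. Klimenko, and A. Pikovsky, Phys. Rev. Lett. {\bf 120}, 264101 (2018); arXiv:1804.05326.
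\bibitem{GVT} D. S. Goldobin, M. di Volo, and A. Torcini, Phys. Rev. Lett. {\bf 127}, 038301 (2021).
\bibitem{GTKP} D. S. Goldobin, I. V. Tyulkina, L. S. Klimenko, and A. Pikovsky, Chaos {\bf 28}, 101101 (2018).
\bibitem{RP} I. Ratas and K. Pyragas, Phys. Rev. E {\bf 100}, 052211 (2019).
\bibitem{diVolo} M. di Volo \emph{et al.}, \emph{Coherent oscillations in balanced neural networks driven by endogenous fluctuations}, arXiv:2110.09439.
\bibitem{GD} D. S. Goldobin and A. V. Dolmatova, \emph{Ott-Antonsen ansatz is the only admissible truncation of a circular cumulant series}, arXiv:1908.00230.
\bibitem{TGP} I. V. Tyulkina, D. S. Goldobin, and A. Pikovsky, \emph{Stabilization of direct numerical simulation for finite truncations of circular cumulant expansions}, arXiv:1905.10133.
\bibitem{MS} M. Michelen and J. Sahasrabudhe, \emph{Central limit theorems and the geometry of polynomials}, arXiv:1908.09020.
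\bibitem{DHM} R. A. DeVore, R. Howard, and C. Micchelli, Manuscripta Math. {\bf 63}, 469 (1989).
\bibitem{RW} D. Rim and G. Welper, \emph{Performance bounds for reduced order models with application to parametric transport}, arXiv:2310.14391.
\end{thebibliography}

\end{document}
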